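# Unequal penalties in the generalized PRSM: a sharp angle-sum condition and its loss under LQP regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Peaceman-Rachford splitting method (PRSM) displayed by Sun and Liu has different penalties in its two subproblems. We ask how large their ratio may be for asymmetric problems. We treat solvable finite-dimensional problems, summable errors, and the relaxation range known for convex programs. An operator has angle $\theta<\pi/2$ if it is a convex subdifferential plus a matrix of sector angle $\theta$; every maximal monotone operator has angle $\pi/2$. Without regularization, and with constraint matrices of full column rank, the method converges for every ratio and all operators of angles $\theta_f,\theta_g$ if and only if $\theta_f+\theta_g\le\pi/2$. If the sum exceeds $\pi/2$ by $\Theta$, the critical ratio has exact order $\Theta^{-3}$ as $\Theta\downarrow0$, for fixed $\theta_f\in(0,\pi/2)$ and fixed normalized relaxation. Logarithmic-quadratic proximal (LQP) regularization destroys this trade-off. If the operator with the larger penalty has angle $\theta$, the regularized method converges for ratios up to $\cot^2(\theta/2)$, and no larger bound holds throughout the relaxation range. Beyond $4\cot^2(\theta/2)$ it can fail even when the other mapping is zero.

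**MSC:** 90C25; 90C33; 47H05

**Keywords:** Peaceman-Rachford splitting method; unequal penalties; sectorial operators; LQP regularization; traffic equilibrium problems

## 1 Introduction

We study the following structured problem: find $w^*=(x^*,y^*,\lambda^*)$ such that

$$A^\top\lambda^*\in\mathcal F(x^*),\qquad B^\top\lambda^*\in\mathcal G(y^*),\qquad Ax^*+By^*=b,\tag{1}$$

where $\mathcal F$ and $\mathcal G$ are maximal monotone operators on $\mathbb R^m$ and $\mathbb R^n$. The solution set $\mathcal W^*$ is assumed nonempty. Variational inequalities on positive orthants correspond to

$$\mathcal F=f+N_{\mathbb R^m_+},\qquad \mathcal G=g+N_{\mathbb R^n_+},\tag{2}$$

where $f,g$ are continuous and monotone and $N$ denotes the normal cone.

The PRSM [2] and its strictly contractive version [3] treat the two operators in turn. For (2), the LQP regularization of [4] reduces the subproblems to equations; see [5, 6]. Sun and Liu [1] introduced a further factor $\alpha$ through the expression

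$$\alpha Ax^{k+1}-(1-\alpha)(By^{k+1}-b)+By^{k+1}-b .$$

This equals $\alpha(Ax^{k+1}+By^{k+1}-b)$. Hence one exact step of their scheme, from $w^k$ to $\tilde w^{k+1}$, is given by

$$\begin{cases}\hat\lambda^k=\lambda^k-\beta(A\tilde x^{k+1}+By^k-b),\\ \tilde\lambda^{k+1}=\lambda^k-r\beta(A\tilde x^{k+1}+By^k-b)-\alpha\beta(A\tilde x^{k+1}+B\tilde y^{k+1}-b),\end{cases}\tag{3}$$

together with

$$A^\top\hat\lambda^k=f(\tilde x^{k+1})+R\,\ell(\tilde x^{k+1},x^k),\qquad B^\top\tilde\lambda^{k+1}=g(\tilde y^{k+1})+S\,\ell(\tilde y^{k+1},y^k).\tag{4}$$

Here $R,S$ are positive definite diagonal matrices, $\mu\in(0,1)$, and

$$\ell(y',y)=(y'-y)(1+\mu y/y')$$

is the standard LQP term, applied componentwise. Without regularization, (4) is replaced by

$$A^\top\hat\lambda^k\in\mathcal F(\tilde x^{k+1}),\qquad B^\top\tilde\lambda^{k+1}\in\mathcal G(\tilde y^{k+1}).\tag{5}$$

Thus the first subproblem has penalty $\beta$ and the second has penalty $\alpha\beta$. The analysis in [1] fits the variant with $y^k$ in the middle term of the expression above, whose two penalties are equal. It does not cover the displayed scheme, which can fail for every $\alpha\ne1$ (Theorem 4.2). This raises the question studied here: *how different may the two penalties be, and does the LQP term help?* Throughout, $\alpha>0$, $\alpha\neq1$, and

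$$\kappa=\max\{\alpha,1/\alpha\},\qquad \gamma=\frac{r+\alpha}{\min\{1,\alpha\}}$$

denote the penalty ratio and the normalized relaxation.

For $A=I$, $B=-I$, $b=0$, the scheme (3), (5) is Douglas-Rachford splitting with two step sizes. Ryu [7] proved that convergence for all monotone pairs forces equal step sizes. Nilsson, Åkerman and Giselsson [8] showed that every ratio is allowed, exactly for $0<\gamma<2$, when the operator evaluated first is a subdifferential. Santamaria [9] settled the opposite order. Other results allow unequal step sizes under strong monotonicity [10] or cocoercivity [11]. None of them allows an arbitrary ratio when both operators are asymmetric and neither is strongly monotone or cocoercive.

We measure asymmetry by the angle of Definition 2.1. For $0<\gamma<2$ we prove the following.

- Without regularization, and with $A,B$ of full column rank, every ratio is allowed for operators of angles $\theta_f,\theta_g$ exactly when $\theta_f+\theta_g\le\pi/2$. In finite dimensions and for constant relaxation, the convergence theorems of [8, 9] are the two endpoints of this line. Just beyond an interior point of the line, the critical ratio obeys an inverse cube law.
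- With LQP regularization, if $\theta$ is the angle of the operator with the larger penalty, ratios up to $\cot^2(\theta/2)$ are allowed. No assumption on the angle of the other operator improves this by more than a factor of four. In particular, adding the LQP terms can make a convergent iteration fail.

The proofs use multipliers in the sense of Zames and Falb [12] and Willems and Brockett [13], which were brought to optimization in [14]. Adding phases is the idea behind small phase theorems for linear systems [15]. The main new step is to divide the multiplier created by the unequal penalties between two nonlinear operators by means of a fractional power.

Section 2 gives the preliminaries and the method. Section 3 proves convergence and a rate. Section 4 contains the counterexamples and an application to traffic equilibria, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1** For $0\le\theta<\pi/2$, let $\mathcal S(\theta)$ be the class of operators $\partial\phi+L$, where $\phi$ is closed, proper and convex, and $L$ is a real matrix such that $\xi^*L\xi$ lies in the closed sector $|\arg|\le\theta$ for all complex vectors $\xi$. Let $\mathcal S(\pi/2)$ be the class of all maximal monotone operators.

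The function $\phi$ may contain the indicator of an orthant, and $L$ may be singular.

Sequences are indexed by $\mathbb Z$ and vanish for $k<0$. For $U(\zeta)=\sum_{j\ge0}U_j\zeta^j$ we write

$$(U\xi)^k=\sum_{j\ge0}U_j\xi^{k-j},\qquad \langle\xi,d\rangle_K=\sum_{k\le K}(\xi^k)^\top d^k .$$

We call $U$ *admissible* if it has real coefficients, is analytic and zero-free near the closed unit disc, and satisfies $U(1)>0$ and $U_1\le U_2\le\dots\le0$. The letters $c,C$ denote positive constants that depend only on $A,B$, the parameters of the method and the angles.

**Lemma 2.1** *Let $\mathcal T\in\mathcal S(\theta)$, and let $U,V$ be admissible with $|\arg(V/U)|\le\pi/2-\theta$ on the unit circle. If $(x^*,\xi^*)$ and all $(x^*+d^k,\xi^*+\xi^k)$ lie in the graph of $\mathcal T$, then $\langle U\xi,Vd\rangle_K\ge0$ for all $K$.*

*Proof* We have $\langle U\xi,Vd\rangle_K=\sum_{i,j=0}^KM_{ij}(\xi^i)^\top d^j$, where $M_{ij}=\sum_{k=\max\{i,j\}}^KU_{k-i}V_{k-j}$. The partial sums $\omega_k=V_0+\dots+V_k$ are positive and nonincreasing. Hence

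$$M_{ij}\le U_{j-i}\,\omega_{K-j}\le0\quad(i<j),\qquad \sum_jM_{ij}=\sum_{k=i}^KU_{k-i}\,\omega_k\ge\omega_i\sum_{k=i}^KU_{k-i}\ge0 .$$

Exchanging $U$ and $V$, we see that all off-diagonal entries of $M$ are nonpositive and all row and column sums are nonnegative. (This step is a discrete analogue of Vigon's product theorem for Lévy exponents [16].)

If $\theta=\pi/2$, then $V/U$ is real on the circle and hence constant, so $M$ is symmetric. The sum is then a nonnegative combination of the terms $(\xi^i)^\top d^i$ and $(\xi^i-\xi^j)^\top(d^i-d^j)$, which are nonnegative.

If $\theta<\pi/2$, write $\xi^k=\xi_0^k+Ld^k$ with $\xi_0^k\in\partial\phi_0(d^k)$, where

$$\phi_0(d)=\phi(x^*+d)-\phi(x^*)-(\xi^*-Lx^*)^\top d\ge0 .$$

As in [13], the inequalities $(\xi_0^i)^\top d^i\ge\phi_0(d^i)$ and $(\xi_0^i)^\top(d^i-d^j)\ge\phi_0(d^i)-\phi_0(d^j)$ give

$$\sum_{i,j}M_{ij}(\xi_0^i)^\top d^j\ge\sum_j\Big(\sum_iM_{ij}\Big)\phi_0(d^j)\ge0 .$$

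For the linear part, let $\chi$ equal $Ud$ up to index $K$ and vanish afterwards. Then $\langle ULd,Vd\rangle_K=\langle L\chi,(V/U)\chi\rangle_\infty$. By Parseval's identity, this is the mean over the circle of $\operatorname{Re}[(V/U)\,\hat\chi^*L^\top\hat\chi]$, where $\hat\chi=\sum_k\chi^k\zeta^k$. The two factors have arguments at most $\pi/2-\theta$ and $\theta$ in absolute value, so the mean is nonnegative. □

For $0<\gamma<2$ we put

$$t=\kappa-1,\quad \delta=1-\frac\gamma2,\quad P(\zeta)=\frac{(1-\delta)\zeta}{1-\delta\zeta},\quad X=\frac t2(1-P),\quad E=1+X .$$

On the closed unit disc, $|P|\le1$, $\operatorname{Re}(1+P)\ge\delta$, $\operatorname{Re}X\ge0$ and $|X|\le\min\{t,|E|\}$. Since $E=\frac{\kappa+1}2\big(1-\frac{\kappa-1}{\kappa+1}P\big)$, we also have

$$|\arg E|\le\arcsin\frac{\kappa-1}{\kappa+1}.\tag{6}$$

For $0<\theta\le\pi/2$, the right side is at most $\pi/2-\theta$ exactly when $\kappa\le\cot^2(\theta/2)$. On the unit circle, $1-|P|^2=\delta|1-P|^2$ and $|X|\ge t|1-\zeta|/4$.

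**Lemma 2.2** *For $\sigma,\tau\in[0,1]$, the functions $E^\sigma$ and*

$$E_\tau=1+X/W,\qquad W=1+\tau(\sqrt E-1),$$

*are admissible. Moreover, $|E_\tau-E|\le\tau|X|^2|E|^{-1/2}$ on the closed unit disc.*

*Proof* We have $\operatorname{Re}\sqrt E\ge1$, so $|W|\ge1$ and $|\sqrt E-1|\le|X||E|^{-1/2}$. This gives the estimate. Also $\operatorname{Re}(X/W)\ge0$, so both functions are analytic and zero-free near the closed disc. They equal $1$ at $\zeta=1$.

A complete Bernstein function of $X$ is a function $h_0+h_1X+\int_0^\infty\frac X{X+s}\,m(ds)$ with $h_0,h_1,m\ge0$. The functions $(1+X)^\sigma$ and $W$ are of this type. So is $X/W$, because the class is closed under $h\mapsto X/h$ [17, Proposition 7.1]. Finally, $X$ and $X/(X+s)$ are positive multiples of functions

$$\frac{1-\zeta}{1-\delta'\zeta}=1-(1-\delta')\sum_{j\ge1}\delta'^{\,j-1}\zeta^j,\qquad \delta\le\delta'<1 .$$

The required ordering of the coefficients follows by integration. □

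The next two lemmas concern the LQP term. Since $\ell(y',y)=(1+\mu)(y'-y)-\mu(y'-y)^2/y'$, we have the standard inequality [4]

$$\ell(y',y)(y'-\xi)\ge\frac{1+\mu}2\big[(y'-\xi)^2-(y-\xi)^2\big]+\frac{1-\mu}2(y'-y)^2\tag{7}$$

for $y,y'>0$ and $\xi\ge0$.

**Lemma 2.3** *Let $\Phi(y',y)=\frac12(1+\mu\min\{y/y',3\})(y'-y)^2$. For $y_0,y_1,y_2>0$ and $y\ge0$,*

$$\ell(y_1,y_0)(y_2-y_1)\le\Phi(y_1,y_0)+\Phi(y_2,y_1),\tag{8}$$

$$\ell(y_2,y_1)(y_2-y)\ge2\Phi(y_2,y_1)-6|y_1-y||y_2-y_1|,\tag{9}$$

$$|\Phi(y_2,y)-\Phi(y_2,y_1)|\le5|y_1-y|\,(|y_2-y_1|+|y_1-y|).\tag{10}$$

*Proof* Inequality (10) follows from $|\partial_y\Phi(y_2,y)|\le5|y_2-y|$. For $\mu=0$, (8) is elementary, and so is (9) with the constant $1$. It remains to compare the coefficients of $\mu$.

For (8), scale so that $y_1=1$. Put $a=1-y_0<1$, $a'=y_2-1>-1$, $\rho=1-a$ and $\rho'=1/(1+a')$. We need

$$2\rho aa'\le\min\{\rho,3\}a^2+\min\{\rho',3\}a'^2 .$$

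If $\rho\ge3$, then $a\le-2$ and $2\rho aa'\le2(1+|a|)|a|\le3a^2$. If $\rho\le3\le\rho'$, use $2aa'\le a^2+a'^2$. In the remaining case put $s=a(1-a)\le1/4$. Then

$$(1+a')(\rho a^2+\rho'a'^2-2\rho aa')=(1-2s)a'^2+s(a-2)a'+sa .$$

The discriminant of this quadratic in $a'$ is $-a^4(1-a)(3+a)$, which is nonpositive for $-2\le a<1$.

For (9), put $\rho=y_1/y_2$ and $\Delta=y_2-y_1$. If $\rho\le3$, or if $\rho>3$ and $y\ge y_2$, then

$$\rho\Delta(y_2-y)\ge\min\{\rho,3\}\Delta(y_2-y)\ge\min\{\rho,3\}\Delta^2-3|\Delta||y_1-y| .$$

Otherwise $|y_1-y|\ge|\Delta|\ge2y_1/3$, and $\rho\Delta(y_2-y)\ge-|\Delta|y_1\ge3\Delta^2-\frac92|\Delta||y_1-y|$. □

**Lemma 2.4** *Let $y^*\ge0$, $y^k>0$ for $k\ge0$, and $\tilde y^k>0$ for $k\ge1$ be scalars, and put $\tilde y^k=y^*$ for $k\le0$. Suppose that the errors $e^k=y^k-\tilde y^k$ satisfy $\sum_{k\ge0}|e^k|\le\varepsilon$. For $k\ge1$ set*

$$d^k=\tilde y^k-y^*,\qquad \Delta^k=\tilde y^k-y^{k-1},\qquad \ell^k=\ell(\tilde y^k,y^{k-1}),$$

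*and let these vanish for $k\le0$. Fix $h>1$ and let $H=h-(h-1)\zeta$. Then each of $\langle\ell,d\rangle_K$, $\langle\ell,Ed\rangle_K$ and $\langle H\ell,Hd\rangle_K$ is at least*

$$c\Big[(d^K)^2+\sum_{k\le K}(\Delta^k)^2\Big]-C\mathcal E,\qquad \mathcal E=\varepsilon\big(\varepsilon+\max_{k\le K}|d^k|\big),$$

*where the constants may also depend on $h$.*

*Proof* Assume $K\ge1$. The first bound follows by summing (7) with $\xi=y^*$, since $y^{k-1}-y^*=d^{k-1}+e^{k-1}$.

Next take $\xi=y^*+(Pd)^k$. This is a convex combination of earlier $\tilde y^j$, so it is nonnegative. With $\chi=(1-P)d$ we have $\tilde y^k-\xi=\chi^k$ and $y^{k-1}-\xi=\delta\chi^{k-1}+e^{k-1}$. Summing (7) gives $\langle\ell,\chi\rangle_K\ge-C\mathcal E$. The second bound follows because $Ed=d+\frac t2\chi$.

For the third bound, redefine the sequences by $y^k=\tilde y^k$ and $d^{k+1}=(1-1/h)d^k$ for $k\ge K$. The iterates stay positive, $d^k$ and $\ell^k$ decay geometrically, and $(Hd)^k=0$ for $k>K$. Since $|H|^2=1+h(h-1)|1-\zeta|^2$ on the circle,

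$$\langle H\ell,Hd\rangle_K=\langle\ell,d\rangle_\infty+h(h-1)\sum_k(\ell^k-\ell^{k-1})(d^k-d^{k-1}).$$

The first term is at least $c\sum_{k\le K+1}(\Delta^k)^2-C\mathcal E$, and $\Delta^{K+1}=-d^K/h$. Put $\Phi_0=0$ and $\Phi_k=\Phi(\tilde y^k,y^{k-1})\geq0$. By (8)-(10), with only (9) needed for $k=1$,

$$(\ell^k-\ell^{k-1})(d^k-d^{k-1})\ge\Phi_k-\Phi_{k-1}-11|e^{k-1}|(|\Delta^k|+|e^{k-1}|).$$

Hence the last sum is at least $-C\mathcal E$. □

We now state the method.

> **Algorithm 1** Generalized PRSM with two penalties
>
> **Input** $\alpha,\beta>0$, $r$, a point $w^0$, and numbers $\nu_k\ge0$ with $\sum_k\nu_k<\infty$.
>
> **for** $k=0,1,\dots$ **do**
>
> (1) Define $\tilde w^{k+1}$ by (3), (5) (*plain version*) or by (3), (4) (*LQP version*).
>
> (2) Choose $w^{k+1}$ with $\|w^{k+1}-\tilde w^{k+1}\|\le\nu_k$.
>
> In the LQP version, all $x^k$ and $y^k$ are required to be positive.

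**Remark 2.1** The plain version is well defined when $A,B$ have full column rank, since its subproblems are then strongly monotone. The equations (4) have unique positive solutions [4]. The error rule of [1] is a special case of step (2), after multiplying $\nu_k$ by a constant.

## 3 Global convergence and convergence rate

In this section $0<\gamma<2$. Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$, we assume $\beta=1$. Fix $w^*\in\mathcal W^*$ and put

$$\varepsilon=\|w^0-w^*\|+\sum_{k\ge0}\nu_k .$$

Set $\tilde w^0=w^*$, so that the starting point is treated as one more error. For $k\ge0$ define

$$p^k=\hat\lambda^k-\lambda^*,\quad a^k=A(\tilde x^{k+1}-x^*),\quad q^k=\tilde\lambda^k-\lambda^*,\quad v^k=B(\tilde y^k-y^*).$$

Write $\xi\approx\xi'$ if $\sum_k\|\xi^k-\xi'^k\|\le C\varepsilon$. We call a sequence $z=(p,a,q,v)$ a *trajectory* if

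$$p^k+a^k\approx q^k-v^k,\qquad q^{k+1}+\kappa v^{k+1}\approx q^k+\kappa v^k-\gamma(a^k+v^k).\tag{11}$$

By (3), the four sequences just defined satisfy (11) with $(\alpha,r+\alpha)$ in place of $(\kappa,\gamma)$. Therefore $(p,a,q,v)$ is a trajectory if $\alpha>1$, and $(-a,-p,v,q)$ is a trajectory if $\alpha<1$.

We use two families of multipliers:

$$(U,V)=(E^\sigma,E),\qquad 0\le\sigma\le1,\tag{12}$$

and, when $t\ge1$,

$$(U,V)=(E^\sigma,E_\tau),\qquad 0<\sigma<1,\quad \eta=\min\{\sigma,1-\sigma\},\quad \tau=\frac{\delta\eta}{10\sqrt t}.\tag{13}$$

**Lemma 3.1** *Let $(U,V)$ be given by (12) or (13), and let $|\zeta|=1$. If $z=(p,a,q,v)$ consists of complex vectors with*

$$p+a=q-v,\qquad(1-\zeta)(q+\kappa v)=-\gamma\zeta(a+v),\tag{14}$$

*then $-\operatorname{Re}\big[\bar U(p^*a+Vq^*v)\big]\ge c|1-\zeta|^2\|z\|^2$.*

*Proof* The second relation is equivalent to $(1-P)(q+\kappa v)=-2P(a+v)$. Eliminating $q$ or $a$ gives

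$$2Ev=P(p-a)-(p+a),\qquad(1+P)q=2Pp-\kappa(1-P)v.\tag{15}$$

Let $Z=p^*a+Eq^*v$. Substituting $q=p+a+v$ and the first identity in (15), we obtain

$$-4\operatorname{Re}Z=(1-|P|^2)\|p-a\|^2+4(|X|^2+\operatorname{Re}X)\|v\|^2,$$

$$-4\operatorname{Re}(\bar EZ)=(1-|P|^2)\big(\|p-a\|^2+t\|a\|^2\big)+t|1-P|^2\|p\|^2 .$$

With $\vartheta=\arg E$ we have $\bar E^\sigma=A_0+A_1\bar E$, where

$$A_0=|E|^\sigma\frac{\sin(1-\sigma)\vartheta}{\sin\vartheta}\ge(1-\sigma)|E|^\sigma,\qquad A_1=|E|^{\sigma-1}\frac{\sin\sigma\vartheta}{\sin\vartheta}\ge\sigma|E|^{\sigma-1}.$$

The quotients are understood as limits when $\vartheta=0$. Put $\varpi=\|p\|/\sqrt{t|E|}$. Combining the two identities with these weights gives

$$-\operatorname{Re}(\bar E^\sigma Z)\ge|E|^\sigma|X|^2\Big\{(1-\sigma)\|v\|^2+\sigma\varpi^2+\frac{\delta\|p-a\|^2}{t^2|E|}\Big\}.\tag{16}$$

By (14), (15) and $1\le|E|\le\kappa$, either of the pairs $(p-a,v)$ and $(p-a,p)$ controls $\|z\|$. So the braces are at least $c\|z\|^2$, which proves the assertion for (12).

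For (13), the second identity in (15) and $t\ge1$ give $\delta\|q\|\le2\|p\|+4|X|\|v\|$. By Lemma 2.2 and $|X||E|^{-1/2}\le\sqrt t$,

$$|E_\tau-E|\,\|q\|\|v\|\le\frac{\tau\sqrt t}\delta|X|^2\big(2\varpi\|v\|+4\|v\|^2\big)\le\frac\eta2|X|^2\big(\varpi^2+\|v\|^2\big).$$

Replacing $E$ by $E_\tau$ in $Z$ therefore costs at most half of the right side of (16). □

The next lemma transfers this inequality to a finite horizon.

**Lemma 3.2** *Let $z$ be a trajectory, let $(U,V)$ be given by (12) or (13), and put $Q_K=\langle Up,a\rangle_K+\langle Uq,Vv\rangle_K$. There is a constant $c_1>0$ such that, for all $K$,*

$$\|z^K\|^2+\sum_{k\le K}\|z^k-z^{k-1}\|^2+c_1Q_K\le\frac14\max_{k\le K}\|z^k\|^2+C\varepsilon^2.\tag{17}$$

*Proof* Let $M_K=\max_{k\le K}\|z^k\|$, $s=q+\kappa v$ and $u^k=(s^k-s^{k+1})/\gamma$. The sequence $z'=(q-u,\,u-v,\,q,\,v)$ satisfies (11) exactly, and $z'\approx z$. The coefficients of $U$ are summable, so the corresponding form $Q_K'$ satisfies $|Q_K-Q_K'|\le C\varepsilon(\varepsilon+M_K)$.

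Keep $z'=(p',a',q',v')$ for $k\le K$. For $k>K$, redefine it by $(Up')^k=0$, $(Vv')^k=0$ and the exact relations (11). These relations amount to

$$s'^{k+1}=(1-\gamma)s'^k+\gamma(\kappa v'^k+p'^k),\qquad q'=s'-\kappa v',\qquad a'=q'-v'-p' .$$

The coefficients of $1/U$ and $1/V$ decay geometrically, and $|1-\gamma|<1$. Hence, for some constant $\varrho<1$,

$$\|z'^{K+j}\|\le C\varrho^j(M_K+\varepsilon),\qquad j\ge0 .$$

By construction $Q'_K=Q'_\infty$, and the transform $\sum_kz'^k\zeta^k$ satisfies (14). Parseval's identity and Lemma 3.1 yield

$$-Q_K'\ge cD^2,\qquad D^2=\sum_{k\in\mathbb Z}\|z'^k-z'^{k-1}\|^2 .$$

Fix $j$ so large that $C\varrho^j\le1/8$. Then $\|z^K\|\le\sqrt j\,D+M_K/8+C\varepsilon$. The first two terms of (17) therefore add up to at most $(3j+2)D^2+\frac3{64}M_K^2+C\varepsilon^2$. Now use the bounds on $D^2$ and $|Q_K-Q_K'|$ and Young's inequality. □

Both convergence theorems will follow from the stability estimate

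$$\sup_k\|w^k-w^*\|^2+\sum_{k\ge0}\|\tilde w^{k+1}-w^k\|^2\le C\varepsilon^2.\tag{18}$$

**Lemma 3.3** *If $\tilde w^{k+1}-w^k\to0$, then every cluster point of $\{w^k\}$ belongs to $\mathcal W^*$. If (18) holds for every run and every $w^*\in\mathcal W^*$, then every run converges to a point of $\mathcal W^*$.*

*Proof* Since $r+\alpha>0$, (3) shows that $\|A\tilde x^{k+1}+B\tilde y^{k+1}-b\|$ and $\|\hat\lambda^k-\tilde\lambda^{k+1}\|$ are at most $C\|\tilde w^{k+1}-w^k\|$. For the plain version, the first assertion follows because the graphs of $\mathcal F,\mathcal G$ are closed.

For the LQP version, consider the continuous residual

$$\operatorname{res}(w)=\big(\min\{x,f(x)-A^\top\lambda\},\ \min\{y,g(y)-B^\top\lambda\},\ Ax+By-b\big),$$

which vanishes exactly on $\mathcal W^*$. We have $-\ell(y',y)=\mu(y'-y)^2/y'-(1+\mu)(y'-y)$, and $0\le\min\{y',s(y'-y)^2/y'\}\le\sqrt s\,|y'-y|$ for $s>0$. Thus (4) gives

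$$\|\operatorname{res}(\tilde w^{k+1})\|\le C\|\tilde w^{k+1}-w^k\|,\tag{19}$$

and the first assertion follows again.

Under (18), some subsequence $w^{k_j}$ converges to a point $w^\infty\in\mathcal W^*$. Apply (18) with $w^*=w^\infty$ to the run starting at $w^{k_j}$. As $j\to\infty$, its right side tends to zero, so the whole sequence converges. □

We can now prove the main result for the plain version.

**Theorem 3.1** *Let $0<\gamma<2$, let $A,B$ have full column rank, and let $\mathcal F\in\mathcal S(\theta_f)$ and $\mathcal G\in\mathcal S(\theta_g)$. Put $\Theta=\theta_f+\theta_g-\pi/2$. Suppose that one of the following holds:*

*(a) $\Theta\le0$;*

*(b) $\Theta>0$ and $\kappa\le\cot^2(\Theta/2)$;*

*(c) $\Theta>0$ and $\kappa\le\big(\delta\sin2\theta_f/(126\,\Theta)\big)^3$.*

*Then the plain version of Algorithm 1 satisfies (18) and converges to a point of $\mathcal W^*$.*

*Proof* We first find a pair (12) or (13) such that, on the unit circle,

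$$|\arg U|\le\frac\pi2-\theta_f,\qquad|\arg(V/U)|\le\frac\pi2-\theta_g.\tag{20}$$

In cases (a) and (b), the right side of (6) is at most $(\pi/2-\theta_f)+(\pi/2-\theta_g)$. A suitable $\sigma$ in (12) then gives (20).

In case (c), necessarily $0<\theta_f<\pi/2$ and $\Theta<1/126$. If $\kappa<2$, case (b) applies, so assume $t\ge1$. Take (13) with $\sigma=1-2\theta_f/\pi$. The first inequality in (20) holds, and $\pi/2-\theta_g=(1-\sigma)\pi/2-\Theta$. Since $\sin2\theta_f\le\pi\eta$, assumption (c) gives

$$\Theta\le\frac{\delta\eta}{40}\,t^{-1/3}.\tag{21}$$

By conjugation we may assume $\vartheta=\arg E\ge0$. Lemma 2.2 gives $|E_\tau-E|\le\tau\sqrt t\,|E|\le\eta|E|/10$. Hence

$$\arg(V/U)\ge(1-\sigma)\vartheta-\pi\eta/20\ge-(\pi/2-\theta_g).$$

For the upper bound we must show that

$$J:=(1-\sigma)(\pi/2-\vartheta)+(\vartheta-\arg E_\tau)\ge\Theta .$$

For $Y$ in the first quadrant, $\arg(1+Y)$ is nondecreasing in $|Y|$. Its derivative with respect to $\arg Y$ is $\operatorname{Re}\frac Y{1+Y}$, which is nonnegative and is at least $1/2$ when $|Y|\ge1$. Since $|W|\ge1$ and $0\le\arg W\le\vartheta/2$, it follows that $\arg E_\tau\le\vartheta$, and that $\arg E_\tau\le\vartheta-\frac12\arg W$ when $|X|\ge1$.

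If $\vartheta\le\pi/3$ or $|E|\le2t^{1/3}$, then $\pi/2-\vartheta\ge\cos\vartheta\ge t^{-1/3}/2$, because $\cos\vartheta\ge1/|E|$. Thus $J\ge\eta t^{-1/3}/2$. Otherwise $|X|\ge1$, $\operatorname{Im}W\ge\tau t^{1/6}/\sqrt2$ and $|W|\le1+\tau\sqrt t<\sqrt2$. Then $\arg W\ge\tau t^{1/6}/2$, and

$$J\ge\frac{\tau t^{1/6}}4=\frac{\delta\eta}{40}\,t^{-1/3}.$$

In both cases $J\ge\Theta$ by (21), and (20) is proved.

If $\alpha>1$, apply Lemma 3.2 to $(p,a,q,v)$. If $\alpha<1$, apply it to $(-a,-p,v,q)$. The respective forms are

$$Q_K=\langle Up,a\rangle_K+\langle Uq,Vv\rangle_K,\qquad Q_K=\langle p,Ua\rangle_K+\langle Vq,Uv\rangle_K .$$

Move $A$ and $B$ across the inner products and use (5). The hypothesis of Lemma 2.1 is symmetric in its two multipliers, so (20) shows that every term is nonnegative. Taking maxima in (17), we get

$$\sup_k\|z^k\|^2+\sum_k\|z^k-z^{k-1}\|^2\le C\varepsilon^2 .$$

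The rank assumption gives (18), and Lemma 3.3 completes the proof. □

For the LQP version, the *operator with the larger penalty* means $\mathcal G$ if $\alpha>1$ and $\mathcal F$ if $\alpha<1$. No rank assumption is needed.

**Theorem 3.2** *Let (2) hold and $0<\gamma<2$. Suppose that the operator with the larger penalty belongs to $\mathcal S(\theta)$ and that $\kappa\le\cot^2(\theta/2)$, with no restriction on $\kappa$ if $\theta=0$. Then, for all $\beta>0$, $\mu\in(0,1)$ and positive definite diagonal $R,S$, the LQP version of Algorithm 1 satisfies (18) and converges to a point of $\mathcal W^*$.*

*Proof* For $k\ge1$ put

$$d_x^k=\tilde x^k-x^*,\qquad \xi_x^k=f(\tilde x^k)-A^\top\lambda^*,\qquad \ell_x^k=\ell(\tilde x^k,x^{k-1}),$$

and let these vanish for $k\le0$. Define $d_y,\xi_y,\ell_y$ likewise. By (4),

$$A^\top p^{k-1}=\xi_x^k+R\ell_x^k,\qquad B^\top q^k=\xi_y^k+S\ell_y^k .$$

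We use $(U,V)=(1,E)$. By (6), $|\arg E|\le\pi/2-\theta$.

If $\alpha>1$, take the trajectory $z=(p,a,q,v)$. Then

$$Q_K=\langle\xi_x+R\ell_x,d_x\rangle_{K+1}+\langle\xi_y+S\ell_y,Ed_y\rangle_K .$$

If $\alpha<1$, put $h=(1+\alpha)/(r+\alpha)>1$ and $H=h-(h-1)\zeta$, which is admissible. Take

$$z^k=\big((Hq)^{k+1},\ \alpha(Hv)^{k+1},\ p^k,\ \alpha a^k\big).$$

This is a trajectory, because the relations satisfied by $p,a,q,v$ give

$$(Hq)^{k+1}+\alpha(Hv)^{k+1}\approx q^k+\alpha v^k-(1+\alpha)(a^k+v^k)\approx p^k-\alpha a^k,$$

$$(p+a)^{k+1}-(p+a)^k\approx-(r+\alpha)(a^k+v^k)-(1+\alpha)(v^{k+1}-v^k)=-\gamma\big[\alpha(Hv)^{k+1}+\alpha a^k\big].$$

For this trajectory,

$$Q_K=\alpha\langle H(\xi_y+S\ell_y),Hd_y\rangle_{K+1}+\alpha\langle\xi_x+R\ell_x,Ed_x\rangle_{K+1}.$$

In both cases the terms containing $\xi_x,\xi_y$ are nonnegative by Lemma 2.1. The multiplier $E$ acts on the operator in $\mathcal S(\theta)$, and the other term needs only monotonicity. Lemma 2.4 applies to each coordinate of the terms containing $\ell_x,\ell_y$.

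Let $K'=K$ if $\alpha>1$ and $K'=K+1$ if $\alpha<1$. Inserting these bounds in (17), we find $c_2>0$ such that $\Psi_K=\|z^K\|^2+c_2(\|d_x^{K+1}\|^2+\|d_y^{K'}\|^2)$ satisfies

$$\Psi_K+\sum_{k\le K}\|z^k-z^{k-1}\|^2+c_2\sum_{k=1}^{K}\big(\|\tilde x^k-x^{k-1}\|^2+\|\tilde y^k-y^{k-1}\|^2\big)\le\frac12\max_{k\le K}\Psi_k+C\varepsilon^2 .$$

Hence $\sup_K\Psi_K$ and both sums are at most $C\varepsilon^2$. Since $q\approx p+a+Bd_y$, this gives (18). Lemma 3.3 completes the proof. □

**Remark 3.1** Under either theorem, (18) gives the worst-case rate

$$\min_{0\le k<N}\|\tilde w^{k+1}-w^k\|^2\le C\varepsilon^2/N .$$

The constant depends on the operators only through their angles. For the LQP version, (19) gives the same rate for the smallest squared residual.

## 4 Counterexamples and an application

We keep $\beta=1$; other values follow by the scaling in Section 3. Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by a complex number $F$ with $\operatorname{Re}F\ge0$ is then an operator in $\mathcal S(|\arg F|)$. For two such numbers with $F+G\neq0$, and for $\rho_1,\rho_2\ge0$, consider the linear iteration $(a,v,q)\mapsto(a^+,v^+,q^+)$ defined by

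$$\begin{cases}Fa^++\rho_1(a^+-a)=q-a^+-v,\\ Gv^++\rho_2(v^+-v)=q^+=q-r(a^++v)-\alpha(a^++v^+).\end{cases}\tag{22}$$

Put $F_T=F+\rho_1(1-1/T)$ and $G_T=G+\rho_2(1-1/T)$. Substituting a geometric sequence shows that a number $T$ with $|T|\ge1$ is an eigenvalue if

$$(1-T)(1+F_T)(\alpha+G_T)=(r+\alpha)(F_T+G_T).\tag{23}$$

Division by $\alpha^2$ turns (23) into the same equation for $(1/\alpha,\ (r+\alpha)/\alpha,\ G_T/\alpha,\ F_T/\alpha)$. This exchanges the two blocks and preserves angles. It therefore suffices to treat $\alpha=\kappa$ and $r+\alpha=\gamma$.

When $\rho_1=\rho_2=0$, we get $T=1-\gamma/\mathcal H$ with

$$\mathcal H=\frac{(1+F)(\kappa+G)}{F+G},\qquad\text{and}\qquad|T|>1\iff\gamma>2\operatorname{Re}\mathcal H.\tag{24}$$

**Theorem 4.1** *Let $\Theta=\theta_f+\theta_g-\pi/2>0$, $\kappa\ge(\sin(\Theta/3))^{-3}$ and $\gamma>0$. There is a problem (1) on $\mathbb R^2$, with nonsingular $A,B$, linear $\mathcal F\in\mathcal S(\theta_f)$ and $\mathcal G\in\mathcal S(\theta_g)$, and a unique solution, on which the exact plain version has an unbounded run.*

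*Proof* Take $A=B=I$, $b=0$, $F=\kappa^{1/3}e^{i\theta_f}$ and $G=\kappa^{2/3}e^{-i\theta_g}$. The iteration is (22) with $\rho_1=\rho_2=0$, and

$$\mathcal H=\frac{\kappa F}G\cdot\frac{(1+1/F)(1+G/\kappa)}{1+F/G}.$$

The first factor has argument $\pi/2+\Theta$. The argument of the second is at most $3\arcsin(\kappa^{-1/3})\le\Theta$ in absolute value. Hence $\operatorname{Re}\mathcal H\le0$, and (24) applies. □

Theorems 3.1 and 4.1 give the following answer for the plain version.

**Corollary 4.1** *Fix $\gamma\in(0,2)$. Let $\kappa^*$ be the supremum of the numbers $\bar\kappa\ge1$ such that the plain version converges whenever $1<\kappa\le\bar\kappa$, for all solvable problems with $\mathcal F\in\mathcal S(\theta_f)$, $\mathcal G\in\mathcal S(\theta_g)$ and $A,B$ of full column rank. Then $\kappa^*=\infty$ if and only if $\theta_f+\theta_g\le\pi/2$. Otherwise,*

$$\max\Big\{\cot^2\frac\Theta2,\ \Big(\frac{\delta\sin2\theta_f}{126\,\Theta}\Big)^3\Big\}\le\kappa^*\le\Big(\sin\frac\Theta3\Big)^{-3}.$$

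*In particular, for fixed $\theta_f\in(0,\pi/2)$, $\kappa^*$ has exact order $\Theta^{-3}$ as $\Theta\downarrow0$.*

The next theorem shows that the LQP version has no such trade-off between the angles.

**Theorem 4.2** *Let $0<\theta\le\pi/2$, and suppose that one of the following holds:*

*(a) $\theta=\pi/2$ and $\gamma>0$;*

*(b) $\kappa>\cot^2(\theta/2)$ and $\gamma_0<\gamma<2$, for a suitable $\gamma_0=\gamma_0(\kappa,\theta)\in(0,2)$;*

*(c) $\kappa>4\cot^2(\theta/2)$ and $0<\gamma<2$.*

*For all $\beta>0$, $\mu\in(0,1)$ and positive definite diagonal $R,S\in\mathbb R^{2\times2}$, there is a problem (1), (2) with nonsingular $A,B$, affine monotone $f,g$, and a unique solution, such that:*

- *the operator with the larger penalty belongs to $\mathcal S(\theta)$;*
- *the exact LQP version fails to converge from almost every starting point.*

*In case (c), the mapping in the block with the smaller penalty is identically zero.*

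*Proof* We first find an eigenvalue $|T|>1$ of (22) with $|\arg G|\le\theta$.

In case (a), take $\rho_1=\rho_2=0$, $F=i$ and $G=-i\kappa$. Then $\mathcal H=2i\kappa/t$, and (24) applies.

In case (b), take $\rho_1=\rho_2=0$, $F=i\sqrt\kappa$ and $G=se^{-i\theta}$. As $s\to\infty$,

$$\operatorname{Re}\mathcal H=1+\frac{2\kappa\cos\theta-t\sqrt\kappa\sin\theta}s+O(s^{-2}).$$

The numerator is negative because $\kappa>\cot^2(\theta/2)$. Fix a large $s$ with $0<\operatorname{Re}\mathcal H<1$, and let $\gamma_0=2\operatorname{Re}\mathcal H$.

In case (c), take $F=0$ and $\rho_2=0$. Since $t>3$, there is $Y$ with $\operatorname{Re}Y=\gamma/2-2$ and $|Y|^2=4t$. Put

$$\mathcal H_0=2+Y,\qquad T_0=1-\gamma/\mathcal H_0,\qquad\rho_1=|\mathcal H_0|^2/(2\gamma).$$

Then $|T_0|=1$ and $F_{T_0}=\mathcal H_0/2$. At $T=T_0$, equation (23) is equivalent to $GY=4t+(\kappa-4)Y-Y^2$, whose solution is

$$G=\kappa-4-2i\operatorname{Im}Y .$$

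Since $|\operatorname{Im}Y|<2\sqrt\kappa$,

$$|\arg G|<\arctan\frac{4\sqrt\kappa}{\kappa-4}=2\operatorname{arccot}\frac{\sqrt\kappa}2<\theta .$$

Move $T$ slightly outside the unit circle and solve the linear equation (23) for $G$. By continuity, $|\arg G|<\theta$ still holds.

The eigenvalues of (22) depend continuously on $\rho_1,\rho_2$. In all three cases we may therefore assume $\rho_1,\rho_2>0$. Let $\mathbf 1=(1,1)^\top$ and define

$$A=\big((1+\mu)R/\rho_1\big)^{1/2},\qquad B=\big((1+\mu)S/\rho_2\big)^{1/2},\qquad b=(A+B)\mathbf 1,$$

$$f(x)=AFA(x-\mathbf 1),\qquad g(y)=BGB(y-\mathbf 1).$$

Congruence preserves angles. The solution $w^*=(\mathbf 1,\mathbf 1,0)$ is isolated because $F+G\ne0$, so it is unique by convexity of $\mathcal W^*$. In the variables $a=A(x-\mathbf 1)$, $v=B(y-\mathbf 1)$, $q=\lambda$, the linearization of the LQP step at $w^*$ is (22).

The step $w^k\mapsto w^{k+1}$ is smooth by the implicit function theorem, and its Jacobian is nonsingular. Indeed, $\partial_y\ell(y',y)<0$. So if the differential of $w^{k+1}$ vanishes, the second equation in (4), the update (3) and the first equation in (4) show in turn that the differentials of $y^k$, $\lambda^k$ and $x^k$ vanish.

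We now use [18, Theorem 2]: for a $C^1$ self-map with everywhere nonsingular Jacobian, the starting points converging to a fixed point with an eigenvalue of modulus greater than one form a null set. By the first assertion of Lemma 3.3, whose proof needs only $r+\alpha>0$, a convergent run must converge to $w^*$. The theorem follows. □

**Remark 4.1** On the problem in case (c), the plain version converges for the same $\alpha,r,\beta$, by Theorem 3.1(a). The failure is therefore caused by the regularization.

**Remark 4.2** Theorem 3.1(a) cannot be deduced from the angle of one operator alone. Suppose that one operator has angle $\pi/4$ and the other is only monotone. Example (b), together with the invariance of $\mathcal H$ under $(F,G)\mapsto(\kappa/G,\kappa/F)$, shows that the plain version can diverge for $\gamma$ near $2$ once $\kappa>3+2\sqrt2$, whichever operator carries the angle. If both have angle $\pi/4$, every ratio is allowed.

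Finally, consider the traffic equilibrium problem with link capacities treated in [1]. One block consists of slack variables and has the zero mapping. The other consists of path flows and has the mapping

$$x\mapsto\hat A\,\mathbf t(\hat A^\top x)+\nabla\psi(x),$$

where $\hat A$ is the path-link incidence matrix, $\mathbf t$ is the continuous monotone link cost, and the convex function $\psi$ represents elastic demand. Assume that the problem is solvable and $0<\gamma<2$. Theorem 3.2 gives two rules for the LQP version.

1. If the slack block has the larger penalty, the method converges for every ratio. With the slack updated first, as in [1], this covers all $0<\alpha<1$ and $|r|<\alpha$.
2. Suppose that the path flows have the larger penalty and $\mathbf t=\nabla\phi+L$, with $\phi$ convex and
$$\tfrac12\sum_{j\ne i}(|L_{ij}|+|L_{ji}|)\le sL_{ii}\quad\text{for all } i,\qquad 0<s<1 .$$
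With $D=\operatorname{diag}(L_{ii})$ we have $|\xi^*(L-D)\xi|\le s\,\xi^*D\xi$. Thus $L$, and hence $\hat AL\hat A^\top$, has angle at most $\arcsin s$. The method converges for
$$\kappa\le\frac{1+\sqrt{1-s^2}}{1-\sqrt{1-s^2}} .$$
In particular, $s\le2\sqrt2/3$ covers the whole range $1<\alpha<2$.

## 5 Conclusions

For subdifferentials perturbed by sectorial matrices, the plain PRSM tolerates every penalty ratio exactly when the two angles sum to at most $\pi/2$. Near an interior point of this boundary, the critical ratio follows an inverse cube law. Under LQP regularization, the admissible ratio is determined up to a factor of four by the angle of the operator with the larger penalty. We have not determined the exact value of $\kappa^*$ above the boundary, or whether the angle-sum condition extends to operators whose asymmetric part is nonlinear.

## References

1. Sun, M, Liu, J: An inexact generalized PRSM with LQP regularization for structured variational inequalities and its applications to traffic equilibrium problems. J. Inequal. Appl. **2016**, 150 (2016)
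2. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964-979 (1979)
3. He, BS, Liu, H, Wang, ZR, Yuan, XM: A strictly contractive Peaceman-Rachford splitting method for convex programming. SIAM J. Optim. **24**, 1011-1040 (2014)
4. Auslender, A, Teboulle, M, Ben-Tiba, S: A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. **12**, 31-40 (1999)
5. Li, M, Li, XX, Yuan, XM: Convergence analysis of the generalized alternating direction method of multipliers with logarithmic-quadratic proximal regularization. J. Optim. Theory Appl. **164**, 218-233 (2015)
6. Li, M, Yuan, XM: A strictly contractive Peaceman-Rachford splitting method with logarithmic-quadratic proximal regularization for convex programming. Math. Oper. Res. **40**, 842-858 (2015)
7. Ryu, EK: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233-273 (2020)
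8. Nilsson, M, Åkerman, A, Giselsson, P: Extending Douglas-Rachford splitting for convex optimization. arXiv:2511.19637 (2025)
9. Santamaria, M: Sharp convergence of extended Douglas-Rachford splitting with variable relaxation. arXiv:2611.29137 (2026)
10. Dao, MN, Phan, HM: Adaptive Douglas-Rachford splitting algorithm for the sum of two operators. SIAM J. Optim. **29**, 2697-2724 (2019)
11. Briceño-Arias, L, Roldán, F, Taylor, A: Douglas-Rachford algorithm with relaxed resolvents: convergence and tight linear rates. arXiv:2611.21377 (2026)
12. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89-108 (1968)
13. Willems, JC, Brockett, RW: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Autom. Control **13**, 539-549 (1968)
14. Lessard, L, Recht, B, Packard, A: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57-95 (2016)
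15. Chen, W, Wang, D, Khong, SZ, Qiu, L: A phase theory of multi-input multi-output linear time-invariant systems. SIAM J. Control Optim. **62**, 1235-1260 (2024)
16. Vigon, V: Simplifiez vos Lévy en titillant la factorisation de Wiener-Hopf. PhD thesis, INSA de Rouen (2002)
17. Schilling, RL, Song, R, Vondraček, Z: Bernstein Functions: Theory and Applications, 2nd edn. de Gruyter, Berlin (2012)
18. Lee, JD, Panageas, I, Piliouras, G, Simchowitz, M, Jordan, MI, Recht, B: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311-337 (2019)
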